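\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\Par}{par}
\DeclareMathOperator{\NULL}{NULL}

\title{An elementary proof of the duality between nondegeneracy and strong
second-order sufficiency in convex composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Wang and Tang on convex composite
optimization: when the multiplier is unique, the strong second-order sufficient
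condition of the primal/dual problem holds exactly when the dual/primal problem
is nondegenerate. We derive the theorem from one lemma, which we prove by the
classical Lagrange multiplier rule and a difference quotient of the proximal
mapping. No coderivative, second-order epiderivative or stability theorem is
used. The argument needs $C^2$-cone reducibility only at the solution, and it
dispenses with the coderivative assumptions of the original statement. The same
lemma gives short proofs, again without those assumptions, of Wang and Tang's
seven equivalent conditions for strong regularity and of their nonsingularity
criterion for the augmented Lagrangian subproblem.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is concerned with the convex composite problem
\[
(P')\qquad \min_{x\in\R^n}\ f(\A x-b)+h(\B x-c)
\]
and its dual
\[
(D')\qquad \min_{u,v}\Big\{f^*(u)+h^*(v)+\ip{b}{u}+\ip{c}{v}\ \Big|\
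\A^*u+\B^*v=0\Big\}.
\]
Here $f$ and $h$ are proper lower semicontinuous convex functions on $\R^{m_1}$
and $\R^{m_2}$, and $\A$, $\B$ are linear. We collect the two blocks by setting
\begin{gather*}
g(y_1,y_2):=f(y_1)+h(y_2),\qquad Mx:=(\A x,\B x),\qquad q:=(b,c),\\
F(x):=Mx-q,\qquad \mu:=(u,v).
\end{gather*}
The Karush-Kuhn-Tucker (KKT) system is then
\begin{equation}\label{eq:kkt}
M^*\mu=0,\qquad F(x)\in\partial g^*(\mu),
\end{equation}
and its solutions are the zeros of
\begin{equation}\label{eq:R}
\widehat R(x,\mu):=\big(M^*\mu,\ \mu-\Prox_{g^*}(F(x)+\mu)\big).
\end{equation}

Robinson \cite{Rob} introduced strong regularity to describe the stability of
such systems. At a local minimizer of a nonlinear, second-order cone or
semidefinite program, this property amounts to the strong second-order
sufficient condition (SSOSC) combined with nondegeneracy \cite{BS,BR,Sun}. For
linear semidefinite programs, Chan and Sun \cite{CS} identified the SSOSC with
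the nondegeneracy of the dual problem when the multiplier is unique. Tang and
Wang \cite{TW} defined an SSOSC for general composite problems by means of a
function $\Gamma$ built from the proximal mapping. With this definition, Wang
and Tang \cite[Theorem 1]{WT} extended the result of Chan and Sun to $(P')$ and
$(D')$. Besides $C^2$-cone reducibility, they assume two coderivative identities
\cite[Assumption 2.2]{WT}. The essential step of their proof is a proposition
quoted from \cite{TW}, where the theory is developed through second
subderivatives, parabolic regularity and coderivative calculus.

A second line of work is closely related. Cui, Hoheisel, Nghia and Sun
\cite{CHNS} characterized Lipschitz and tilt stability through the subspace
parallel to a subdifferential, using the strong regularity theorem of
\cite{MNR}. Smulansky, Hoheisel and Nghia \cite[Proposition 4.6]{SHN} showed
that, for a $C^2$-cone reducible convex function, this subspace is the kernel of
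the generalized Hessian of the conjugate. Gfrerer and Outrata
\cite[Theorems 2.8 and 3.1]{GO} related such kernels to Jacobians of the
proximal mapping and to strict graphical derivatives. The equivalence of (a) and
(b) in Lemma \ref{lem} below can be assembled from these results, so we do not
claim it as a new fact.

Our contribution is a direct proof that needs none of this theory. Cone
reducibility supplies a smooth family of projections that annihilate the normals
to the epigraph. Subtracting this identity at two nearby points locates the
zeros of $\Gamma$, and \cite[Theorem 1]{WT} follows by taking orthogonal
complements. We recover Theorems 2 and 6 of \cite{WT} as well. Assumptions 2.2
and 2.3 of that paper are never used.

Section \ref{sec:pre} lists the definitions and textbook facts on which we rely.
Section \ref{sec:main} proves the main theorem and the characterizations of
strong regularity. Section \ref{sec:alm} treats the subproblem of the augmented
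Lagrangian method (ALM), and Section \ref{sec:con} concludes.

\subsection{Additional notations}
We write $\NULL(A)$ for the null space of a linear mapping $A$ and
$\mathcal T_C(x)$ for the tangent cone to $C$ at $x$. The subspace parallel to a
nonempty convex set $C$ is $\Par C:=\operatorname{span}(C-C)$. Because $C-C$ is
convex and symmetric,
\begin{equation}\label{eq:par}
\Par C=\{\alpha(c_1-c_2)\mid \alpha>0,\ c_1,c_2\in C\}.
\end{equation}
For a locally Lipschitz mapping $G$, Clarke's generalized Jacobian
$\partial G(z)$ is the convex hull of all limits of $G'(z_k)$ along points of
differentiability $z_k\to z$. It is nonempty and compact.

\section{Preliminaries}\label{sec:pre}

Throughout this section, $r$ is a proper lower semicontinuous convex function on
$\R^m$ and $\bar u\in\partial r(\bar x)$.

\begin{definition}[{\cite[Definition 3.135]{BS}, applied to $\epi r$}]
\label{def:red}
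The function $r$ is \emph{$C^2$-cone reducible at $\bar x$} if there are an open
neighborhood $N$ of $\bar p:=(\bar x,r(\bar x))$, a closed convex cone
$K\subseteq\R^\ell$ with $K\cap(-K)=\{0\}$, and a $C^2$ mapping
$\Xi:N\to\R^\ell$ such that
\[
\Xi(\bar p)=0,\qquad \Xi'(\bar p)\ \text{is onto},\qquad
N\cap\epi r=\{p\in N\mid \Xi(p)\in K\}.
\]
\end{definition}

\begin{definition}[\cite{TW,WT}]
With the convention $\inf\emptyset=+\infty$, let
\[
\Gamma_r(\bar x,\bar u)(w):=\inf\big\{\ip{w}{d-w}\ \big|\
w=Ud,\ d\in\R^m,\ U\in\partial\Prox_r(\bar x+\bar u)\big\}.
\]
\end{definition}

Nondegeneracy is expressed through the set
\[
\mathcal L_r(\bar x):=\big\{d\ \big|\
r^\downarrow_-(\bar x,d)=-r^\downarrow_-(\bar x,-d)\big\},
\quad\text{where}\quad
r^\downarrow_-(\bar x,d):=\liminf_{t\downarrow0,\ d'\to d}
\frac{r(\bar x+td')-r(\bar x)}{t}.
\]
Apart from the Lagrange multiplier rule, the proof of the main theorem uses only
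the following three standard facts.

\begin{description}
\item[(F1)] (\cite[Theorems 12.2, 23.5 and 31.5]{Roc}.) We have $r^{**}=r$,
$\partial r^*=(\partial r)^{-1}$ and $\Prox_r+\Prox_{r^*}=I$. For $P:=\Prox_r$,
the relation $x=P(z)$ means $z-x\in\partial r(x)$, so the monotonicity of
$\partial r$ gives
\[
\|P(z')-P(z)\|^2\le\ip{z'-z}{P(z')-P(z)}.
\]
Moreover, $P$ is the gradient of a convex function. Hence every
$U\in\partial P(z)$ is symmetric with eigenvalues in $[0,1]$.

\item[(F2)] (\cite[Proposition 2.1.2(b) and Theorem 2.6.6]{Cla}, applied to the
function $-\ip{w}{P(\cdot)}$.) For a locally Lipschitz mapping $P:\R^m\to\R^m$
and any $\bar z,w\in\R^m$,
\[
\min_{U\in\partial P(\bar z)}\ip{w}{Uw}
=\liminf_{z\to\bar z,\ t\downarrow0}\frac{\ip{w}{P(z+tw)-P(z)}}{t}.
\]

\item[(F3)] (\cite[Theorems 8.2 and 8.30]{RW}.) The function
$r^\downarrow_-(\bar x,\cdot)$ has epigraph
$\mathcal T_{\epi r}(\bar x,r(\bar x))$ and is the support function of
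$\partial r(\bar x)$. Thus $d\in\mathcal L_r(\bar x)$ exactly when
$\ip{\cdot}{d}$ is constant on $\partial r(\bar x)$, that is,
\[
\mathcal L_r(\bar x)=\big(\Par\partial r(\bar x)\big)^\perp.
\]
\end{description}

\section{The duality between the nondegeneracy condition and the SSOSC}
\label{sec:main}

Fix a solution $(\bar x,\bar\mu)$ of \eqref{eq:kkt}, with
$\bar\mu=(\bar u,\bar v)$. The two multiplier sets are
\[
\Lambda(\bar x):=\{\mu\mid(\bar x,\mu)\text{ solves }\eqref{eq:kkt}\},\qquad
\Lambda(\bar\mu):=\{x\mid(x,\bar\mu)\text{ solves }\eqref{eq:kkt}\}.
\]
Primal nondegeneracy at $\bar x$ and dual nondegeneracy at $\bar\mu$ mean,
respectively,
\begin{align}
M\R^n-\big(\mathcal L_f(\A\bar x-b)\times\mathcal L_h(\B\bar x-c)\big)
&=\R^{m_1}\times\R^{m_2},\label{eq:NP}\\
\A^*\mathcal L_{f^*}(\bar u)+\B^*\mathcal L_{h^*}(\bar v)&=\R^n.\label{eq:ND}
\end{align}
The mapping $\Prox_g$ acts on the two blocks separately. So $\partial\Prox_g$
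consists of all block diagonal matrices with blocks in $\partial\Prox_f$ and
$\partial\Prox_h$, and $\Gamma_g$ is the sum of $\Gamma_f$ and $\Gamma_h$, each
evaluated on its own block. The same applies to $g^*(u,v)=f^*(u)+h^*(v)$. The
primal SSOSC and the dual SSOSC can therefore be written as
\begin{align}
\sup_{\mu\in\Lambda(\bar x)}\Gamma_g(F(\bar x),\mu)(Md)&>0
\qquad\forall\,d\in\R^n\setminus\{0\},\label{eq:SP}\\
\sup_{x\in\Lambda(\bar\mu)}\Gamma_{g^*}(\bar\mu,F(x))(w)&>0
\qquad\forall\,w\in\NULL(M^*)\setminus\{0\}.\label{eq:SD}
\end{align}

\begin{remark}
These are conditions (3.1)--(3.4) of \cite{WT}, with two points of notation
settled. First, the directions in (3.1) are printed there as $\A d$ and $\B d$.
They must be read as $d$, since the two sets lie in $\R^{m_1}$ and $\R^{m_2}$.

Second, the restriction $M^*w=0$ is not displayed in (3.4) of \cite{WT},
although the proof there uses it. It is part of the general SSOSC
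\cite[Definition 8]{WT} applied to $(D')$: the constraint contributes the term
$\Gamma_{\delta_{\{0\}}}(0,-x)(M^*w)$, where $\delta_{\{0\}}$ is the indicator
function of the origin, and this term is $0$ if $M^*w=0$ and $+\infty$
otherwise. The restriction cannot be omitted. For $\min_x\{|x|+\frac12x^2\}$,
with $\A=\B=1$, the origin is the only KKT point and \eqref{eq:NP} holds, yet
$\Gamma_{g^*}(0,0)$ vanishes at $w=(1,0)$.
\end{remark}

The following lemma determines the zeros of $\Gamma$.

\begin{lemma}\label{lem}
Let $r$ be a proper lower semicontinuous convex function on $\R^m$, and let
$\bar u\in\partial r(\bar x)$. For $w\in\R^m$, consider the statements
\begin{enumerate}
\item[\rm(a)] $w\in\Par\partial r(\bar x)$;
\item[\rm(b)] $Uw=0$ for some $U\in\partial\Prox_r(\bar x+\bar u)$;
\item[\rm(c)] $\Gamma_{r^*}(\bar u,\bar x)(w)=0$.
\end{enumerate}
Then $\Gamma_{r^*}(\bar u,\bar x)\ge0$ and
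{\rm(a)}$\Rightarrow${\rm(b)}$\Leftrightarrow${\rm(c)}. If $r$ is $C^2$-cone
reducible at $\bar x$, then also {\rm(b)}$\Rightarrow${\rm(a)}.
\end{lemma}

\begin{proof}
Put $P:=\Prox_r$, $\bar z:=\bar x+\bar u$ and
$\theta:=\min_{U\in\partial P(\bar z)}\ip{w}{Uw}$. By (F1), we have
$\theta\ge0$, and (b) says that $\theta=0$.

\smallskip
(b)$\Leftrightarrow$(c). The elements of $\partial\Prox_{r^*}(\bar z)$ are the
matrices $I-U$ with $U\in\partial P(\bar z)$. If $w=(I-U)d$, then (F1) gives
\[
\ip{w}{d-w}=\ip{d}{U(I-U)d}\ge\ip{d}{U(I-U)^2d}=\ip{w}{Uw}.
\]
Hence $\Gamma_{r^*}(\bar u,\bar x)(w)\ge\theta\ge0$, and (c) implies (b).
Conversely, if $Uw=0$, the choice $d=w$ gives (c).

\smallskip
(a)$\Rightarrow$(b). By \eqref{eq:par}, we may rescale $w$ so that $w=u_1-u_2$
with $u_1,u_2\in\partial r(\bar x)$. For $0<t\le1$ we have
$\bar u+t(u_i-\bar u)\in\partial r(\bar x)$, so $P$ maps both points
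$\bar z+t(u_i-\bar u)$ to $\bar x$. These points differ by $tw$ and tend to
$\bar z$ as $t\downarrow0$. By (F2), $\theta=0$.

\smallskip
(b)$\Rightarrow$(a). Take $\bar p$, $N$, $\Xi$ and $K$ from Definition
\ref{def:red}. For $p$ near $\bar p$, the Jacobian $J=\Xi'(p)$ is onto. The
orthogonal projection $Q(p):=I-J^*(JJ^*)^{-1}J$ onto $\NULL(\Xi'(p))$ is thus
$C^1$ in $p$, and so Lipschitz near $\bar p$. We claim that
\begin{equation}\label{eq:key}
Q(p)(u,-1)=0\quad\text{whenever $u\in\partial r(x)$ and $p=(x,r(x))$ is near
$\bar p$.}
\end{equation}
Indeed, $p$ maximizes $\ip{(u,-1)}{\cdot}$ over $\epi r$, and hence over the
subset $\{p'\in N\mid\Xi(p')=\Xi(p)\}$. By the Lagrange multiplier rule,
$(u,-1)$ lies in the range of $\Xi'(p)^*$, which is \eqref{eq:key}.

Since $\theta=0$, (F2) provides $z_k\to\bar z$ and $t_k\downarrow0$ such that
$x_k:=P(z_k)$ and $x_k':=P(z_k+t_kw)$ satisfy $\ip{w}{x_k'-x_k}=o(t_k)$. By
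(F1),
\[
\|x_k'-x_k\|^2\le t_k\ip{w}{x_k'-x_k}=o(t_k^2).
\]
The subgradients $u_k:=z_k-x_k\in\partial r(x_k)$ and
$u_k':=z_k+t_kw-x_k'\in\partial r(x_k')$ tend to $\bar u$, and
$u_k'-u_k=t_kw+o(t_k)$. Let $p_k:=(x_k,r(x_k))$ and $p_k':=(x_k',r(x_k'))$. The
subgradient inequalities
\[
\ip{u_k}{x_k'-x_k}\le r(x_k')-r(x_k)\le\ip{u_k'}{x_k'-x_k}
\]
give $p_k'-p_k=o(t_k)$. With $(\bar x,\bar u)$ in place of $(x_k',u_k')$, they
give $p_k\to\bar p$. Subtracting \eqref{eq:key} at $p_k$ from \eqref{eq:key} at
$p_k'$, we get
\[
Q(p_k')(u_k'-u_k,0)=\big(Q(p_k)-Q(p_k')\big)(u_k,-1)=o(t_k).
\]
Divide by $t_k$ and let $k\to\infty$. Then $Q(\bar p)(w,0)=0$, that is,
$(w,0)\perp\NULL(\Xi'(\bar p))$.

Finally, let $d\in\mathcal L_r(\bar x)$ and $e:=(d,r^\downarrow_-(\bar x,d))$.
By (F3), both $e$ and $-e$ are tangent to $\epi r$ at $\bar p$. Therefore
$\pm\Xi'(\bar p)e\in\mathcal T_K(0)=K$, and so $\Xi'(\bar p)e=0$. It follows
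that $\ip{w}{d}=\ip{(w,0)}{e}=0$. Thus
$w\in\mathcal L_r(\bar x)^\perp=\Par\partial r(\bar x)$.
\end{proof}

Each of (a), (b) and (c) holds for $g$ exactly when it holds for both $f$ and
$h$ on their blocks. So the three statements are equivalent for $g$ as soon as
$f$ and $h$ are $C^2$-cone reducible at the relevant points, and likewise for
$g^*$. We apply the lemma to $g$ and $g^*$ in this sense.

We can now prove the main result. It is \cite[Theorem 1]{WT} without
Assumption 2.2 of that paper.

\begin{theorem}\label{thm:main}
Let $(\bar x,\bar\mu)$ solve \eqref{eq:kkt}.
\begin{enumerate}
\item Let $f$ and $h$ be $C^2$-cone reducible at $\A\bar x-b$ and $\B\bar x-c$.
If $\Lambda(\bar\mu)=\{\bar x\}$, then primal nondegeneracy \eqref{eq:NP} is
equivalent to the dual SSOSC \eqref{eq:SD}.
\item Let $f^*$ and $h^*$ be $C^2$-cone reducible at $\bar u$ and $\bar v$. If
$\Lambda(\bar x)=\{\bar\mu\}$, then dual nondegeneracy \eqref{eq:ND} is
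equivalent to the primal SSOSC \eqref{eq:SP}.
\end{enumerate}
In both parts, nondegeneracy implies the SSOSC even if the multiplier is not
unique.
\end{theorem}

\begin{proof}
Take orthogonal complements and use (F3). Conditions \eqref{eq:NP} and
\eqref{eq:ND} become, respectively,
\begin{align}
w&\notin\Par\partial g(F(\bar x))
&&\forall\,w\in\NULL(M^*)\setminus\{0\},\label{eq:NP2}\\
Md&\notin\Par\partial g^*(\bar\mu)
&&\forall\,d\in\R^n\setminus\{0\}.\label{eq:ND2}
\end{align}
Lemma \ref{lem}, applied to $g$ in part 1 and to $g^*$ in part 2, gives
\begin{align*}
w\notin\Par\partial g(F(\bar x))
&\iff\Gamma_{g^*}(\bar\mu,F(\bar x))(w)>0,\\
Md\notin\Par\partial g^*(\bar\mu)
&\iff\Gamma_g(F(\bar x),\bar\mu)(Md)>0.
\end{align*}
The quantities on the right are lower bounds for the suprema in \eqref{eq:SD}
and \eqref{eq:SP}, and they equal these suprema when the multiplier is unique.
\end{proof}

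We turn to perturbation analysis. The single-valued part of \eqref{eq:kkt} is
affine, so the system is its own linearization. Strong regularity of
$(\bar x,\bar\mu)$ thus means that, for all small $(\xi,\eta)$, the system
\begin{equation}\label{eq:pert}
M^*\mu=\xi,\qquad F(x)+\eta\in\partial g^*(\mu)
\end{equation}
has exactly one solution in a fixed neighborhood of $(\bar x,\bar\mu)$, and that
this solution is Lipschitz in $(\xi,\eta)$. The next result is
\cite[Theorem 2]{WT} without Assumptions 2.2 and 2.3. The cycle through
statements 2, 4 and 3 in its proof follows the scheme used for semidefinite
programs in \cite{Sun,CS}.

\begin{theorem}\label{thm:reg}
Let $(\bar x,\bar\mu)$ solve \eqref{eq:kkt}, and let $f$, $h$, $f^*$, $h^*$ be
$C^2$-cone reducible at $\A\bar x-b$, $\B\bar x-c$, $\bar u$, $\bar v$,
respectively. The following are equivalent.
\begin{enumerate}
\item The primal SSOSC \eqref{eq:SP} and primal nondegeneracy \eqref{eq:NP}
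hold.
\item Every matrix in $\partial\widehat R(\bar x,\bar\mu)$ is nonsingular.
\item The solution $(\bar x,\bar\mu)$ of \eqref{eq:kkt} is strongly regular.
\item Near $(\bar x,\bar\mu)$, the mapping $\widehat R$ is a Lipschitz
homeomorphism, that is, it has a Lipschitz local inverse defined around $0$.
\item Both nondegeneracy conditions \eqref{eq:NP} and \eqref{eq:ND} hold.
\item Both SSOSCs \eqref{eq:SP} and \eqref{eq:SD} hold.
\item Dual nondegeneracy \eqref{eq:ND} and the dual SSOSC \eqref{eq:SD} hold.
\end{enumerate}
\end{theorem}

\begin{proof}
The last sentence of Theorem \ref{thm:main} gives $5\Rightarrow1\Rightarrow6$
and $5\Rightarrow7\Rightarrow6$.

\smallskip
$6\Rightarrow5$. Let $x\in\Lambda(\bar\mu)$ and $\mu\in\Lambda(\bar x)$. When
$M^*\mu=0$, the inclusion in \eqref{eq:kkt} is the Fenchel equality
$g(F(x))=-g^*(\mu)-\ip{q}{\mu}$. This equality holds for the pairs
$(x,\bar\mu)$, $(\bar x,\bar\mu)$ and $(\bar x,\mu)$, and therefore for
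$(x,\mu)$. So $\mu,\bar\mu\in\partial g(F(x))$ and
$F(x),F(\bar x)\in\partial g^*(\mu)$. The implication (a)$\Rightarrow$(c) of
Lemma \ref{lem}, which needs no reducibility, yields
\[
\Gamma_{g^*}(\bar\mu,F(x))(\mu-\bar\mu)=0,\qquad
\Gamma_g(F(\bar x),\mu)(M(x-\bar x))=0.
\]
The first equality holds for every $x\in\Lambda(\bar\mu)$, so \eqref{eq:SD}
forces $\mu=\bar\mu$. The second holds for every $\mu\in\Lambda(\bar x)$, so
\eqref{eq:SP} forces $x=\bar x$. Both multiplier sets are singletons, and
Theorem \ref{thm:main} gives statement 5.

\smallskip
$5\Rightarrow2$. The mapping $\widehat R$ is differentiable at $(x,\mu)$ exactly
when $\Prox_{g^*}$ is differentiable at $F(x)+\mu$. Hence each element of
$\partial\widehat R(\bar x,\bar\mu)$ has the form
\[
(d,w)\mapsto\big(M^*w,\ w-V(Md+w)\big),\qquad
V\in\partial\Prox_{g^*}(F(\bar x)+\bar\mu).
\]
Let $(d,w)$ be in its null space, and put $s:=Md+w$. Then $w=Vs$ and
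$Md=(I-V)s$, so
\[
0=\ip{M^*w}{d}=\ip{s}{V(I-V)s}.
\]
Since $V(I-V)$ is positive semidefinite, $V(I-V)s=0$. In other words, $(I-V)w=0$
and $VMd=0$. As $I-V\in\partial\Prox_g(F(\bar x)+\bar\mu)$, Lemma \ref{lem}
gives $w\in\Par\partial g(F(\bar x))$ and $Md\in\Par\partial g^*(\bar\mu)$. By
\eqref{eq:NP2} and \eqref{eq:ND2}, $w=0$ and $d=0$.

\smallskip
$2\Rightarrow4$. This is Clarke's inverse function theorem \cite{Cla76}: a
locally Lipschitz mapping has a Lipschitz local inverse at any point where all
elements of its generalized Jacobian are nonsingular.

\smallskip
$4\Rightarrow3$. By (F1), system \eqref{eq:pert} is the equation
$\widehat R(x,\mu+\eta)=(\xi+M^*\eta,\eta)$. Its locally unique solution is
$\widehat R^{-1}(\xi+M^*\eta,\eta)-(0,\eta)$, which is Lipschitz in
$(\xi,\eta)$.

\smallskip
$3\Rightarrow5$. Let $0<t\le1$. If \eqref{eq:NP2} fails, then \eqref{eq:par}
gives distinct $\mu_1,\mu_2\in\partial g(F(\bar x))$ with $M^*\mu_1=M^*\mu_2$.
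Both points $(\bar x,\bar\mu+t(\mu_i-\bar\mu))$ solve \eqref{eq:pert} for
$(\xi,\eta)=(tM^*\mu_1,0)$. If \eqref{eq:ND2} fails, then \eqref{eq:par} gives
$d\ne0$ and $y,y'\in\partial g^*(\bar\mu)$ with $Md=y'-y$. Both
$(\bar x,\bar\mu)$ and $(\bar x+td,\bar\mu)$ solve \eqref{eq:pert} for
$(\xi,\eta)=(0,t(y-F(\bar x)))$. In either case, letting $t\downarrow0$
contradicts local uniqueness.
\end{proof}

\section{The inner subproblem of the ALM}\label{sec:alm}

For a penalty parameter $\sigma>0$ and a multiplier $\mu$, the ALM for $(P')$
minimizes a function $\Phi(\cdot\,;\mu)$ with gradient
$M^*\Prox_{\sigma g^*}(\mu+\sigma F(x))$. The semismooth Newton method of
\cite[Section 4.2]{WT} takes its matrices from the set
\[
\hat\partial^2\Phi(x;\mu):=\big\{\sigma M^*VM\ \big|\
V\in\partial\Prox_{\sigma g^*}(\mu+\sigma F(x))\big\}.
\]
The following criterion is \cite[Theorem 6]{WT} without Assumption 2.2. Its
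semidefinite prototype is due to Zhao, Sun and Toh \cite{ZST}.

\begin{theorem}
Let $(\bar x,\bar\mu)$ solve \eqref{eq:kkt}, and let $f^*$ and $h^*$ be
$C^2$-cone reducible at $\bar u$ and $\bar v$. Then dual nondegeneracy
\eqref{eq:ND} is equivalent to the nonsingularity of every matrix in
$\hat\partial^2\Phi(\bar x;\bar\mu)$.
\end{theorem}

\begin{proof}
Each $V$ is positive semidefinite, so $M^*VM$ is singular exactly when $VMd=0$
for some $d\ne0$. Multiplying a function by $\sigma$ transforms its epigraph by
a linear isomorphism, and hence preserves cone reducibility. Apply Lemma
\ref{lem} to $\sigma g^*$ at $\bar\mu$, with the subgradient $\sigma F(\bar x)$.
It shows that $VMd=0$ for some
$V\in\partial\Prox_{\sigma g^*}(\bar\mu+\sigma F(\bar x))$ exactly when
$Md\in\Par\partial g^*(\bar\mu)$. So a singular matrix exists if and only if
\eqref{eq:ND2} fails.
\end{proof}

\section{Conclusion}\label{sec:con}

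For a convex function $r$ that is $C^2$-cone reducible at $\bar x$, the zeros of
$\Gamma_{r^*}(\bar u,\bar x)$ form the subspace parallel to
$\partial r(\bar x)$. We have proved this from the Lagrange multiplier rule and
basic properties of the proximal mapping. Wang and Tang's duality between
nondegeneracy and the SSOSC then follows by linear algebra. Their
characterizations of strong regularity and their criterion for the ALM
subproblem come from the same lemma, and all three results hold without
coderivative assumptions.

\end{document}
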